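\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{array}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{A Logarithmic Rank Barrier for Gradient-Descent Certificates and the
Limit of the Grimmer--Shu--Wang Pattern}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that low-rank performance-estimation certificates cannot establish
polynomial acceleration of gradient descent on $1$-smooth convex functions.
Define the order of a certificate as the largest rank of a block lying
strictly above the diagonal of its multiplier matrix.  For every schedule of
$N$ nonnegative steps, a certificate of order $r$ for
$f(x_N)-f_\star\le\varepsilon\|x_0-x_\star\|^2$ has
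\[
  \varepsilon\ge\frac1N\Bigl(2+\frac{\log N}{r}\Bigr)^{-Cr},
\]
with $C$ absolute.  The multipliers may be dense, and neither their lower
triangle nor the positive semidefinite slack is restricted.  Hence a rate
$N^{-1-\delta}$ requires order $\Omega_\delta(\log N)$.  This is tight, because
order $1+\log_2(N+1)$ suffices for the silver rate.  We also find the exact
asymptotic limit of the Grimmer--Shu--Wang pattern, which has order at most two
and certifies $\varepsilon\sim1/(8N)$ at the best constant step.  With
nonnegative entries and its prescribed rank-one slack, this pattern forces
$\varepsilon\ge1/(16N+2)$ for every real schedule, and explicit schedules attain
$\varepsilon\sim1/(16N)$.
\end{abstract}

\section{Introduction}

Let $f$ be a $1$-smooth convex function on a Euclidean space, with a minimizer
$x_\star$.  For a schedule $h=(h_0,\ldots,h_{N-1})$ fixed in advance, gradient
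descent is
\[
  x_{k+1}=x_k-h_k\nabla f(x_k),\qquad k=0,\ldots,N-1 .
\]
In performance estimation \cite{dt,thg}, a bound
$f(x_N)-f_\star\le\varepsilon\|x_0-x_\star\|^2$ is proved by adding
interpolation inequalities $Q_{ij}\ge0$ with weights $\lambda_{ij}\ge0$, where
$i,j\in\{\star,0,\ldots,N\}$.  We call $\lambda$ a certificate and
$\varepsilon$ its rate.

For the best constant step, Grimmer, Shu, and Wang (GSW) \cite{gsw} conjectured
a certificate whose only nonzero entries are
\begin{equation}
  \lambda_{\star j}=c_j,\qquad \lambda_{i,i+1}=a_i,\qquad
  \lambda_{i+1,i}=b_i\ \ (i\le N-2),\qquad
  \lambda_{ij}=d_ic_j\ \ (j\ge i+2),
  \label{eq:pattern}
\end{equation}
and whose slack is a single square.  Zhang \cite{zhang} proved its existence for
$N\ge3$.  Its rate is the Drori--Teboulle value $(1+o(1))/(8N)$, which Kim
\cite{kim} had established earlier.  Zhao \cite{zhao} gave a related structured
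certificate for constant steps.

The pattern \eqref{eq:pattern} uses about $N^2/2$ inequalities.  It is
tractable because its upper triangle has rank one away from the superdiagonal.
This paper asks how much the rate can be improved, by varying the steps, while
such a low-rank structure is kept.  Place $\star$ before $0$ and define
\[
  \operatorname{ord}(\lambda)=\max_{\star\le k<N}\
  \operatorname{rank}\,(\lambda_{ij})_{i\le k<j}.
\]
This is the upper quasiseparable order of $\lambda$.  The pattern
\eqref{eq:pattern} has order at most $2$.  A proof that compares each iterate
only with $x_\star$ and with iterates at most $w$ steps away has order at most
$w+1$.  If
\[
  \lambda_{ij}=\gamma_j^{\mathsf T}B_{j-1}\cdots B_{i+1}\xi_i\qquad(i<j)
\]
with real $r\times r$ matrices $B_l$, the order is at most $r$.  This last form
describes proofs that compare the current iterate with $r$ running linear
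combinations of earlier points.

Without a restriction on the certificate, the optimal rate is known up to
constants.  The silver schedule of Altschuler and Parrilo \cite{ap} attains
$O(N^{-\log_2(1+\sqrt2)})$, and the composition rules of
\cite{gsw-comp,zhang-jiang} extend it to all horizons.  Following lower bounds
of Ma and Chen \cite{ma-chen} and of Ye and Liu \cite{ye-liu}, Jeong and Hong
\cite{jeong-hong} proved that this rate is sharp.  Those results bound the true
worst case and do not separate certificates of different orders.  Simple
certificates have been sought numerically, through potential functions
\cite{taylor-bach} and through sparse multipliers or low-rank slack
\cite{dgvr,simple}.  We know of no earlier lower bound on the rank of the
multipliers.

Our results are the following.  Here $C$ is an absolute constant and
$\delta>0$ is fixed.
\begin{center}
\small
\renewcommand{\arraystretch}{1.3}
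\begin{tabular}{l|l|l|l}
certificates & steps & conclusion & location\\ \hline
order $r$ & nonnegative &
 $\varepsilon\ge N^{-1}(2+r^{-1}\log N)^{-Cr}$ & Corollary~\ref{cor:main}\\
rate at most $N^{-1-\delta}$ & nonnegative &
 order $\Omega_\delta(\log N)$ & Corollary~\ref{cor:main}\\
order at most $1+\log_2(N+1)$ & positive &
 silver rate attained & Theorem~\ref{thm:upper}\\
GSW pattern and slack & real &
 best rate $(1+o(1))/(16N)$ & Theorem~\ref{thm:gsw}
\end{tabular}
\end{center}
Thus the certificate of \cite{gsw,zhang} can gain an asymptotic factor of
exactly two from nonconstant steps, if zero entries are permitted.  For
nonnegative steps, bounded order gains at most a power of $\log N$.  The least
order that certifies a fixed exponent strictly between $1$ and the silver
exponent is $\Theta(\log N)$.  The obstruction is specific to gradient descent:
the usual certificate for the optimized gradient method \cite{kim-fessler} uses
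only $\lambda_{\star j}$ and $\lambda_{i,i+1}$, and its rate is $O(N^{-2})$.

\paragraph{Scope of the bounds.}
The lower bounds limit what a class of certificates can prove about a schedule,
whose true worst case may be smaller.  For fixed $r\ge2$ we construct
certificates with rate $(1+o(1))/(2^{r+1}N)$.  We do not decide whether the
power of $\log N$ in the lower bound can be replaced by a constant depending
only on $r$.

The order bound follows this chain of implications:
\[
\begin{array}{c}
\text{a long step forces large weights on the indices just before it}\\
\Downarrow\\
\text{a fast rate forces a deep nest of intervals ending in long steps}\\
\Downarrow\\
\text{every two levels of the nest give a column group fed by a new row group}\\
\Downarrow\\
\text{one off-diagonal block of }\lambda\text{ has large rank.}
\end{array}
\]

\paragraph{Where the work lies.}
Large weights at many scales do not by themselves imply large rank, since a
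product $d_ic_j$ can have this property.  We need one cut and many groups of
columns after it, each receiving a fixed share of its weight from its own group
of rows.  The schedule has no assumed recursive form, so these groups must be
located by using the schedule and the certificate together.
Sections~\ref{sec:frames}--\ref{sec:main} do this.

\section{The certificate system}
\label{sec:system}

Fix $N\ge1$ and put $\beta_j=h_j-1$.  We identify $\star$ with the index $-1$
and normalize $x_\star=g_\star=0$ and $f_\star=0$.  By \emph{data} we mean
arbitrary vectors $x_0,g_0,\ldots,g_N$ and numbers $f_0,\ldots,f_N$, with
$x_{k+1}=x_k-h_kg_k$.  Data need not come from a convex function.  Set
\[
  Q_{ij}=f_i-f_j-\langle g_j,x_i-x_j\rangle-\tfrac12\|g_i-g_j\|^2 .
\]
A \emph{certificate with rate} $\varepsilon$ is a family $\lambda_{ij}\ge0$,
$i\ne j$, such that
\begin{equation}
  f_N+\sum_{i,j}\lambda_{ij}Q_{ij}\le\varepsilon\|x_0\|^2
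  \qquad\text{for all data.}
  \label{eq:cert}
\end{equation}
Equivalently, the function values cancel and the remaining quadratic slack is
positive semidefinite.  These are exactly the dual feasible points of the
performance-estimation program in \cite{thg}.  Data from a $1$-smooth convex
function satisfy $Q_{ij}\ge0$, so \eqref{eq:cert} proves the rate
$\varepsilon$.

We use the standard proximal variables
\[
  p_j=x_j-g_j,\qquad \varphi_j=f_j-\tfrac12\|g_j\|^2,\qquad
  A_j(p)=\varphi_j+\langle g_j,p-p_j\rangle .
\]
In these variables,
\begin{equation}
  Q_{ij}=\varphi_i-A_j(p_i),\qquad
  p_k-p_{k+1}=\beta_kg_k+g_{k+1}\quad(0\le k<N).
  \label{eq:prox}
\end{equation}
The numbers $\varphi_0,\ldots,\varphi_N$ may be prescribed freely.

\section{Flow inequalities}
\label{sec:flow}

Throughout Sections~\ref{sec:flow}--\ref{sec:main}, the steps are nonnegative
and $\lambda$ is a certificate with rate $\varepsilon$.  Intervals are intervals
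of integers, and the letters $a,b,c$ denote indices.  Put $h_N=1$ and
$\hat h_j=\max\{h_j,1\}$.  An index $j$ is \emph{long} if $h_j\ge2$.  Write
\[
  \lambda[G\to R]=\sum_{i\in G}\sum_{j\in R}\lambda_{ij}.
\]
For a nonempty interval $J=[a,b]\subset[0,N]$, let $\#J$ be its cardinality and
set
\[
  |J|=\sum_{j\in J}\hat h_j,\qquad
  \sigma(J)=|J|-\hat h_b+1,\qquad
  E(J)=\lambda\bigl[[-1,a)\to J\bigr].
\]
Thus $E(J)$ is the weight entering $J$ from the left, including the star row.
Let $L=|[0,N]|$.  For $-1\le b<N$ define the largest density of this weight
after $b$,
\[
  m(b)=\max\left\{\frac{E((b,c])}{|(b,c]|}:\ b<c\le N,\ h_c\ge1\right\}.
\]

\subsection{Three scalar tests}

\begin{lemma}[Flow inequalities]
\label{lem:flow}
The following hold.
\begin{enumerate}
\item[(i)] $E([a,N])\ge1$ for $0\le a\le N$.
\item[(ii)] $m(-1)\le4\varepsilon$.
\item[(iii)] If $J=[a,b]$ and $b$ is long, then
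$\sigma(J)E(J)\ge h_b^2\,m(b)/16$.
\end{enumerate}
\end{lemma}

\begin{proof}
Each part inserts one-dimensional data into \eqref{eq:cert}.

For (i), take $x_0=0$ and $g_j=0$ for all $j$.  Let $f_j=1$ on $[a,N]$ and
$f_j=0$ elsewhere.  Then \eqref{eq:cert} reads
$1+\lambda[[a,N]\to[-1,a)]-E([a,N])\le0$.

For (ii), let $J=[0,c]$ with $h_c\ge1$.  Put
\[
  \tau_j=1+\sum_{0\le l<j}h_l,\qquad \Theta=\sum_{l\in J}h_l,\qquad
  G=\frac1{2|J|},
\]
so that $\tau_j\le\Theta\le|J|$ on $J$.  Take $x_0=1$.  On $J$ take $g_j=G$ and
$\varphi_j=G^2(\Theta-\tau_j)$, and elsewhere take $g_j=\varphi_j=0$.  Then
$A_j=0$ outside $J$.  For $j\in J$ we have $A_j(p)=G(p-1+G\Theta)$, which equals
$\varphi_i$ at $p_i$ for every $i\ge0$ and is at most $-G/2$ at $p_\star=0$.
Hence all $Q_{ij}$ and $f_N$ are nonnegative, and $Q_{\star j}\ge G/2$ on $J$.
This gives $GE(J)/2\le\varepsilon$, that is, $E(J)\le4\varepsilon|J|$.

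For (iii), let $J'=(b,c]$ attain $m(b)$.  Put $\beta=\beta_b\ge h_b/2$ and
\[
  \tau_j=1+\sum_{a\le l<j}h_l,\qquad
  \tau'_j=1+\sum_{b<l<j}h_l,\qquad
  \Theta=\sum_{l\in J'}h_l,\qquad G=\frac{\beta}{2|J'|}.
\]
Then $\tau'_j\le\Theta$ on $J'$, and $G\Theta\le\beta/2$.  Take $x_0=0$, with
$g_j=1$ on $J$, $g_j=-G$ on $J'$, and $g_j=0$ elsewhere.  Define
\[
  A(p)=p+\tau_b,\qquad A'(p)=-G(p+\tau_b+\beta-G\Theta),
\]
and choose $\varphi_i\ge0$ as in the table:
\[
\begin{array}{c|c|c|c|c}
 & p_i & \varphi_i & A(p_i) & A'(p_i)\\ \hline
-1\le i<a & 0 & 0 & \tau_b & \le-G\beta/2\\
i\in J & -\tau_i & \tau_b-\tau_i & \varphi_i & \le-G\beta/2\\
i\in J' & -\tau_b-\beta+G\tau'_i & G^2(\Theta-\tau'_i) & \le0 & \varphi_i\\
i>c & -\tau_b-\beta+G\Theta & 0 & \le0 & 0
\end{array}
\]
The function $A_j$ equals $A$ on $J$, equals $A'$ on $J'$, and vanishes
elsewhere.  By \eqref{eq:prox}, $Q_{ij}=-\tau_b$ when $i<a$ and $j\in J$.  All
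other $Q_{ij}$ are nonnegative, and $Q_{ij}\ge G\beta/2$ when $i\le b$ and
$j\in J'$.  Since $f_N\ge0$,
\[
  \tau_bE(J)\ge\frac{G\beta}{2}E(J')=\frac{\beta^2}{4}m(b).
\]
Finally, $\tau_b\le\sigma(J)$.
\end{proof}

Part (i) gives
\begin{equation}
  m(u)\ge\frac1{\sigma((u,N])}\ge\frac1L .
  \label{eq:terminal}
\end{equation}
For $J=(u,b]$ with $b$ long, part (iii) gives
\begin{equation}
  m(u)\ge\frac{h_b^2\,m(b)}{16\,\sigma(J)\,|J|}.
  \label{eq:chain}
\end{equation}
Since $|J|\le\sigma(J)+h_b$, it follows that for $0<\ell\le h_b$,
\begin{equation}
  \log\frac{m(b)}{m(u)}\le\psi\Bigl(\frac{\sigma(J)}{\ell}\Bigr),
  \qquad \psi(x)=\log\bigl(16x(1+x)\bigr).
  \label{eq:logchain}
\end{equation}
The function $\psi$ is increasing and concave.

\subsection{Removing the largest steps}

For a possibly empty interval $I\subset[0,N-1]$, let $\eta_1\ge\eta_2\ge\cdots$
list the numbers $\hat h_j-1$, $j\in I$, followed by zeros.  Set
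\[
  M_k(I)=1+\#I+\sum_{i>k}\eta_i\qquad(k\ge0).
\]
This quantity does not decrease when $I$ is enlarged.  The next proof adapts the
scan through the sorted steps used by Ma and Chen \cite{ma-chen}.

\begin{lemma}[Trimmed length]
\label{lem:trim}
Let $-1\le u<v\le N$, where $v=N$ or $v$ is long.  Put $\kappa=1$ in the first
case and $\kappa=h_v^2m(v)/(16|(u,v]|)$ in the second.  Then
\[
  M_k((u,v))\ge\frac{\kappa}{m(u)\,(k+1)^{32}}\qquad(k\ge0).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:terminal} or \eqref{eq:chain},
$m(b)\ge\kappa/\sigma((b,v])$ for $u\le b<v$.  Write $M_j=M_j((u,v))$.  Let $j$
be the largest integer in $[1,k]$ with $j\eta_j\ge32M_j$, and let $j=0$ if there
is none.

We claim that $m(u)\ge\kappa/M_j$.  For $j=0$ this holds because
$M_0=\sigma((u,v])$.  For $j\ge1$ we have $M_j>j$, so $\eta_j>32$.  The indices
$b_1<\cdots<b_j$ of the $j$ largest steps are therefore long.  They cut $(u,v]$
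into $j+1$ intervals, whose $\sigma$-values sum to $M_j$.  By
\eqref{eq:logchain} and concavity,
\[
  \log\frac{m(b_j)}{m(u)}\le j\,\psi\Bigl(\frac{M_j}{j\eta_j}\Bigr)
  \le j\,\psi\Bigl(\frac1{32}\Bigr)<0 .
\]
Hence $m(u)\ge m(b_j)\ge\kappa/M_j$.

For $j<i\le k$ we have $M_{i-1}=M_i+\eta_i\le(1+32/i)M_i\le(1+1/i)^{32}M_i$.
Thus $M_j\le(k+1)^{32}M_k$.
\end{proof}

\begin{corollary}[Total length]
\label{cor:length}
If $\varepsilon\le1$, then $1/(4\varepsilon)\le L\le64(N+1)^{68}$.
\end{corollary}

\begin{proof}
The first inequality follows from $1/L\le m(-1)\le4\varepsilon$.  The second is
clear if no index is long.  Otherwise let $h_b\ge L/(N+1)$ be a largest step.
Apply Lemma~\ref{lem:trim} with $k=N$, noting that $M_N\le N+1$.  The pair
$(b,N)$ gives $m(b)\ge(N+1)^{-33}$.  The pair $(-1,b)$ gives
$h_b^2m(b)/(16L)\le4(N+1)^{33}$.  These bounds combine to give the claim.
\end{proof}

\section{Existence of frames}
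\label{sec:frames}

Fix $\theta\in(0,1]$ and put $W=(12/\theta)^{30}$.  A \emph{frame} is a
nonempty interval $J=(u,v]$ such that
\[
  v\text{ is long},\qquad |J|\le Wh_v,\qquad m(u)\le Wm(v).
\]
Its \emph{value} is $w(J)=h_v/(\#J)^{1+\theta}$.

Let $I\subset[0,N-1]$ be a nonempty interval, let $Y$ be positive and
nondecreasing on $I$, and let $0<s\le\Lambda$.  The pair $(I,Y)$ is
\emph{$(s,\Lambda)$-admissible} if
\begin{align}
  M_k(I)&\ge s\,(k+1)^{-34}
  &&\text{for all }k\ge0,\label{eq:spread}\\
  \max\left\{\frac{m(j)}{m(j')},\frac{Y(j)}{Y(j')}\right\}
  &\le\Bigl(\frac{\Lambda}{h_j}\Bigr)^2
  &&\text{for all long }j,j'\in I.\label{eq:range}
\end{align}
To the parameters $s,\Lambda$ we attach
\begin{equation}
  D=1+\log\frac{\Lambda}{\theta s},\qquad k_0=\lceil10^5D\rceil,\qquad
  \Gamma=\frac{200\,(k_0+1)^{34}}{\theta}.
  \label{eq:loss}
\end{equation}
No constant has been optimized.  What matters is that $\Gamma$ is only
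polylogarithmic in $\Lambda/s$ and that $W$ does not depend on this ratio.

\begin{proposition}[Frame selection]
\label{prop:frame}
Let $(I,Y)$ be $(s,\Lambda)$-admissible and let $n=\#I$.  If
$s\ge\Gamma n^{1+\theta}$, there is a frame $J=(u,v]$ with $u,v\in I$ and
\[
  Y(v)\le2Y(u),\qquad w(J)\ge\frac{s}{\Gamma n^{1+\theta}}.
\]
\end{proposition}

\begin{proof}
We first choose a scale.  Let $k\ge k_0$ attain
$Z=\max_{i\ge k_0}i^{1+\theta}\eta_i$, and put $\ell=\eta_k$.  Comparison with
an integral gives
\begin{equation}
  \sum_{i>j}\eta_i\le\frac{Z}{\theta j^{\theta}}\qquad(j\ge k_0).
  \label{eq:tailsum}
\end{equation}
By hypothesis $s(k_0+1)^{-34}\ge200n\ge2(n+1)$.  So \eqref{eq:spread} yields
$\sum_{i>k_0}\eta_i\ge s(k_0+1)^{-34}/2$, and therefore
\[
  Z\ge100s/\Gamma\ge100n^{1+\theta}.
\]
In particular $k\le n$, $\ell\ge100$, and $k\ell\ge100n$.  Taking $j=k$ in
\eqref{eq:tailsum} gives
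\begin{equation}
  M_k(I)\le n+1+k\ell/\theta\le2k\ell/\theta .
  \label{eq:Mk}
\end{equation}
Moreover $s/\ell\le\Gamma k^2/100\le2(k+1)^{36}/\theta$.  Since
$k\ge10^5D\ge10^5$,
\begin{equation}
  2\log(\Lambda/\ell)\le2D+72\log(k+1)\le k/20 .
  \label{eq:logrange}
\end{equation}

Let $b_1<\cdots<b_k$ be the indices of the $k$ largest steps in $I$.  These
steps exceed $\ell$, so the indices are long.  For $2\le i\le k$ put
$J_i=(b_{i-1},b_i]$ and
\[
  \Delta_i=\log\frac{m(b_{i-1})}{m(b_i)}
  +2\log\Bigl(4+\frac{4\sigma(J_i)}{\ell}\Bigr).
\]
Then $\Delta_i\ge0$ by \eqref{eq:logchain}.  Also
$\sum_i\sigma(J_i)\le M_k(I)$.  By \eqref{eq:range}, \eqref{eq:Mk},
\eqref{eq:logrange}, and concavity of the logarithm,
\[
  \sum_i\Delta_i\le\frac k{20}+2k\log\Bigl(4+\frac8\theta\Bigr)
  \le3k\log\frac{12}\theta=\frac k{10}\log W .
\]
In the same way, $\sum_i\log(Y(b_i)/Y(b_{i-1}))\le k/20$.  Finally
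$\sum_i\#J_i\le n$.  Hence each of the conditions
\[
  \Delta_i>\log W,\qquad \sigma(J_i)>\frac{20\ell}{\theta},\qquad
  \#J_i>\frac{10n}{k},\qquad Y(b_i)>2Y(b_{i-1})
\]
holds for at most $k/10$ indices $i$.  Some $J_i=(u,v]$ satisfies none of them.
For this interval, $m(u)\le Wm(v)$ and $|J_i|\le21h_v/\theta\le Wh_v$.  It is
thus a frame, and
\[
  w(J_i)\ge\frac{\ell}{(10n/k)^{1+\theta}}\ge\frac{Z}{100n^{1+\theta}}
  \ge\frac{s}{\Gamma n^{1+\theta}}.\qedhere
\]
\end{proof}

\section{The two windows of a frame}
\label{sec:windows}

Let $J=(u,v]$ be a frame and put $H=h_v$.  Apply \eqref{eq:chain} to $(j,v]$ and
to $(u,j]$, and apply Lemma~\ref{lem:flow}(iii) to $J$.  Together with
$E(J)\le m(u)|J|$, this gives
\begin{align}
  m(j)&\ge\frac{m(v)}{16W^2} &&(u\le j\le v),\label{eq:mlow}\\
  m(j)&\le\frac{16W^3H^2m(v)}{h_j^2} &&(j\in J\text{ long}),\label{eq:mup}\\
  \frac{Hm(v)}{16W}&\le E(J)\le W^2Hm(v).\label{eq:EJ}
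\end{align}
In particular,
\begin{equation}
  \frac{m(j)}{m(j')}\le\Bigl(\frac{W^3H}{h_j}\Bigr)^2
  \qquad\text{for all long }j,j'\in J .
  \label{eq:mratio}
\end{equation}

The next lemma gives the two ends of $J$ different roles.  Near the right end,
most of the entering weight originates inside $J$.  At the left end, at least
half of the weight entering $J$ passes over an initial window.  Both windows
keep enough trimmed length for Proposition~\ref{prop:frame} to be used again.

\begin{lemma}[Windows]
\label{lem:windows}
Suppose that $H\ge W^7\#J$.  There are a final window $[a,v]$ and an initial
window $(u,c]$, with $a,c\in(u,v)$, such that
\begin{enumerate}
\item[(i)] $E((j,v])\ge4E(J)$ for $a\le j<v$;
\item[(ii)] $E((u,c])\le E(J)/2$;
\item[(iii)] both windows satisfy \eqref{eq:spread} with $s=H/W^{19}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\omega=H/W^7\ge\#J\ge1$.  Lemma~\ref{lem:flow}(iii) and \eqref{eq:EJ} give
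$\sigma(J)\ge H/(16W^2)\ge2\omega$, so $|(u,v)|\ge\omega$.  Let $a\in(u,v)$ be
the largest index with $|[a,v)|\ge\omega$.  For $a\le j<v$ we then have
$\sigma((j,v])\le2\omega$.  Hence
\[
  E((j,v])\ge\frac{H^2m(v)}{32\omega}=\frac{W^7Hm(v)}{32}\ge4E(J),
\]
which is (i).

Let $c\in J$ be the smallest index with $|(u,c]|\ge\omega$ and $h_c\ge1$.  If
$c'$ is the first index with $|(u,c']|\ge\omega$, then $\hat h_j=1$ for
$c'\le j<c$.  Thus $\sigma((u,c])\le\omega+\#J\le2\omega$.  If $h_c\ge2\omega$,
then $c$ is long and $|(u,c]|\le2h_c$.  In that case \eqref{eq:chain} and
\eqref{eq:mlow} give
\[
  Wm(v)\ge m(u)\ge\frac{h_c\,m(c)}{64\omega}
  \ge\frac{h_c\,m(v)}{1024W^2\omega}.
\]
So $h_c\le1024W^3\omega$ in all cases, and $|(u,c]|\le W^4\omega<H$.  It follows
that $c<v$ and
\[
  E((u,c])\le m(u)W^4\omega\le Hm(v)/W^2\le E(J)/2 .
\]
This is (ii).

For (iii), let $I$ be $[a,v)$ or $(u,c]$, so that $|I|\ge\omega$.  Fix $k\ge0$
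and put $t=\omega/(2k+2)$.  If $t<2$, then $M_k(I)\ge1>\omega/(4k+4)$.  If
$\hat h_j\le t$ throughout $I$, then $M_k(I)\ge|I|-kt\ge\omega/2$.  Either bound
suffices.  In the remaining case, $I$ contains a long index $j$ with $h_j>t$.

If $I=[a,v)$, apply Lemma~\ref{lem:trim} to the pair $(j,v)$.  Here
\[
  \kappa\ge\frac{Hm(v)}{16W},\qquad m(j)\le64W^{17}(k+1)^2m(v),
\]
the latter by \eqref{eq:mup}.  If $I=(u,c]$, apply it to the pair $(u,j)$.  Here
\eqref{eq:mlow} gives
\[
  \kappa\ge\frac{t^2m(j)}{16WH}\ge\frac{Hm(v)}{1024W^{17}(k+1)^2},
  \qquad m(u)\le Wm(v).
\]
Both cases yield $M_k(I)\ge H/(1024W^{18}(k+1)^{34})$, which proves (iii).
\end{proof}

\section{The order lower bound}
\label{sec:main}

\begin{theorem}[Order barrier]
\label{thm:main}
There is an absolute constant $C$ with the following property.  If a schedule of
$N\ge1$ nonnegative steps has a certificate of order $r$ and rate $\varepsilon$,
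then
\[
  \varepsilon\ge(\theta/2)^{Cr}N^{-1-\theta}\qquad\text{for every }\theta\in(0,1].
\]
\end{theorem}

\begin{proof}
We may assume $\varepsilon\le1$.  Lemma~\ref{lem:flow}(i) shows that $r\ge1$.

\smallskip
\emph{Step 1: a nest of frames.}
We construct frames $J_0\supset J_1\supset\cdots$.  Write $J_t=(u_t,v_t]$,
$H_t=h_{v_t}$, $L_t=|J_t|$, and $w_t=w(J_t)$.  For the initial stage put
\[
  L_{-1}=L,\qquad s_{-1}=\frac1{4\varepsilon},\qquad \Lambda_{-1}=8L^2,\qquad
  w_{-1}=\frac{s_{-1}}{N^{1+\theta}}.
\]
For $t\ge0$ put $s_t=H_t/W^{19}$ and $\Lambda_t=W^3L_{t-1}$.  In all cases
$s_t\le\Lambda_t$.  Define $D_t$ and $\Gamma_t$ from $s_t,\Lambda_t$ by
\eqref{eq:loss}.

At stage $t\ge-1$ we stop if $w_t<W^{19}\Gamma_t$.  Otherwise we apply
Proposition~\ref{prop:frame} to an $(s_t,\Lambda_t)$-admissible pair
$(I_t,Y_t)$, specified below.  The inequality $w_t\ge W^{19}\Gamma_t$ supplies
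the size hypothesis of that proposition and, for $t\ge0$, that of
Lemma~\ref{lem:windows}.  We obtain a frame $J_{t+1}$ with
\begin{equation}
  u_{t+1},v_{t+1}\in I_t,\qquad Y_t(v_{t+1})\le2Y_t(u_{t+1}),\qquad
  w_{t+1}\ge\frac{w_t}{W^{19}\Gamma_t}.
  \label{eq:stage}
\end{equation}

For $t=-1$, take $I_t=[0,N-1]$ and $Y_t=1$.  Lemma~\ref{lem:trim} for the pair
$(-1,N)$ gives \eqref{eq:spread}.  For long $j,j'$, \eqref{eq:chain} gives
$m(j)\le64L^2/h_j^2$ and \eqref{eq:terminal} gives $m(j')\ge1/L$.  Hence
\eqref{eq:range} holds.

For even $t\ge0$, let $I_t$ be the final window of $J_t$ and let $Y_t=1$.  This
pair is admissible by Lemma~\ref{lem:windows}(iii) and \eqref{eq:mratio}.

For odd $t\ge1$, let $I_t=(u_t,c_t]$ be the initial window of $J_t$, and set
\[
  R_t=(c_t,v_{t-1}],\qquad Y_t(j)=\lambda\bigl[[-1,j]\to R_t\bigr]
  \quad(j\le c_t).
\]
Only the conditions on $Y_t$ need a new argument.  Let $X=E((u_t,v_{t-1}])$, so
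that $X\ge E(J_t)$.  Since $u_t$ lies in the final window of $J_{t-1}$,
Lemma~\ref{lem:windows}(i) gives $X\ge4E(J_{t-1})\ge4Y_t(u_{t-1})$.  By
Lemma~\ref{lem:windows}(ii), $Y_t(u_t)=X-E(I_t)\ge X/2$.  With \eqref{eq:EJ},
this yields
\begin{equation}
  Y_t(u_t)\ge2Y_t(u_{t-1}),\qquad Y_t(u_t)\ge\frac{H_tm(v_t)}{32W}>0 .
  \label{eq:new}
\end{equation}
For long $j\in I_t$ we have $Y_t(j)\le E((j,v_{t-1}])\le m(j)L_{t-1}$.  By
\eqref{eq:mup} and \eqref{eq:new}, for all $j'\in I_t$,
\[
  \frac{Y_t(j)}{Y_t(j')}\le\frac{512W^4H_tL_{t-1}}{h_j^2}
  \le\Bigl(\frac{\Lambda_t}{h_j}\Bigr)^2 .
\]
So this pair is admissible as well.

\smallskip
\emph{Step 2: the order limits the depth.}
Suppose that $J_0,\ldots,J_{2e}$ have been constructed, and put $k=u_{2e}$.  For
the $e$ odd integers $t\in[1,2e]$, the sets
\[
  G_t=(u_{t-1},u_{t+1}]
\]
are disjoint subsets of $[-1,k]$.  Each $R_t$ lies in $(k,N]$, because
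$k<v_{t+1}\le c_t$.  By \eqref{eq:new}, \eqref{eq:stage}, and monotonicity of
$Y_t$,
\[
  \lambda[G_t\to R_t]=Y_t(u_{t+1})-Y_t(u_{t-1})
  \ge\tfrac12Y_t(u_{t+1})\ge\tfrac14Y_t(v_{t+1})\ge\tfrac14Y_t(k).
\]
Consider the $e\times e$ matrix
\[
  \Pi_{t',t}=\frac{\lambda[G_{t'}\to R_t]}{Y_t(k)}.
\]
It is obtained from $(\lambda_{ij})_{i\le k<j}$ by left and right
multiplication, so it has at most $r$ nonzero eigenvalues, counted with
multiplicity.  Its entries are nonnegative and its column sums are at most one,
so every eigenvalue has modulus at most one.  Therefore
\[
  e/4\le\operatorname{tr}\Pi\le r .
\]
The construction thus stops at a stage $t^*\le8r+1$.

\smallskip
\emph{Step 3: the accumulated loss.}
The stopping rule and \eqref{eq:stage} give
\[
  \frac1{4\varepsilon N^{1+\theta}}=w_{-1}<\prod_{t=-1}^{t^*}W^{19}\Gamma_t .
\]
There are at most $11r$ factors.  We have $D_{-1}\le25\log W+2\log L$.  For
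$t\ge0$, the bound $H_t\ge L_t/W$ gives $D_t\le25\log W+\log(L_{t-1}/L_t)$.  The
last terms telescope, and so
\[
  \sum_tD_t\le275\,r\log W+3\log L .
\]
Since $\log D_t\le\theta D_t+\log(1/\theta)$, definition \eqref{eq:loss} gives
$\log\Gamma_t\le34\theta D_t+O(\log W)$ with an absolute implied constant.  By
Corollary~\ref{cor:length}, there is an absolute $C_1\ge1$ such that
\[
  1/\varepsilon\le(2/\theta)^{C_1r}N^{1+C_1\theta}.
\]
This holds for every $\theta\in(0,1]$.  Replacing $\theta$ by $\theta/C_1$
completes the proof.
\end{proof}

\begin{corollary}[Polynomial acceleration needs logarithmic order]
\label{cor:main}
There are absolute constants $C',c'>0$ such that, under the hypotheses of
Theorem~\ref{thm:main},
\[
  \varepsilon\ge\frac1N\Bigl(2+\frac{\log N}r\Bigr)^{-C'r}.
\]
If in addition $\varepsilon\le N^{-1-\delta}$ with $0<\delta\le1$, then
\[
  r\ge\frac{c'\delta}{\log(4/\delta)}\,\log N .
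\]
\end{corollary}

\begin{proof}
For the first claim take $\theta=r/(r+\log N)$.  Then $N^\theta\le\exp(r)$ and
$2/\theta\le(2+r^{-1}\log N)^2$.  For the second take $\theta=\delta/2$.
\end{proof}

\section{Matching certificates of logarithmic order}
\label{sec:upper}

The schedules in this section come from the $s$-join of \cite{gsw-comp}, which
parallels the concatenation in \cite{zhang-jiang} and builds on the gluing
argument of \cite{ap}.  Their rates are known.  We rederive the certificates in
order to bound their order.

For a vector $z$ and a number $\zeta$, put $Q_j(z,\zeta)=\zeta-A_j(z)$.  Thus
$Q_{ij}=Q_j(p_i,\varphi_i)$.  Consider a schedule of $n\ge0$ positive steps.  Its
\emph{size} is $n+1$ and its \emph{mass} is $\sigma=1+\sum_{j<n}h_j$.  We call it
a \emph{block of depth at most $d$} if there are $\mu_{ij}\ge0$,
$0\le i,j\le n$, with two properties.  First, every matrix
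$(\mu_{ij})_{i\le k<j}$ has rank at most $d$.  Second, the sum
\[
  F(z,\zeta)=\sum_{j<n}h_jQ_j(z,\zeta)+Q_n(z,\zeta)+\sum_{i,j}\mu_{ij}Q_{ij}
\]
satisfies, for all data and all $(z,\zeta)$,
\begin{equation}
  F(z,\zeta)=\tfrac12\|x_0-z\|^2-\tfrac12\|p_n-z\|^2
  -\tfrac12\sigma^2\|g_n\|^2-\sigma(\varphi_n-\zeta).
  \label{eq:block}
\end{equation}
The empty schedule is a block of depth $0$, since $x_0=p_0+g_0$.  Every block
satisfies
\[
  F(0,0)+(\sigma-1)Q_{\star n}+(2\sigma-1)f_n
  =\tfrac12\|x_0\|^2-\tfrac12\|p_n-(\sigma-1)g_n\|^2 .
\]
It therefore has a certificate of order at most $d+1$ and rate $1/(4\sigma-2)$.

\begin{lemma}[Depth of a join]
\label{lem:join}
Let $\mathcal A,\mathcal B$ be blocks with masses $a,b$ and depths at most
$d_{\mathcal A},d_{\mathcal B}$.  Let $\beta>0$ solve $\beta(a+b+\beta)=ab$.
Then $(\mathcal A,1+\beta,\mathcal B)$ is a block of mass $\sigma=a+b+\beta$ and
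depth at most $\max\{d_{\mathcal A},d_{\mathcal B}+1\}$.
\end{lemma}

\begin{proof}
Let $i$ and $n$ be the last gradient indices of $\mathcal A$ and $\mathcal B$ in
the joined schedule.  Since $x_{i+1}=p_i-\beta g_i$, identity \eqref{eq:block}
gives
\begin{align*}
  F_1&:=F_{\mathcal A}(z,\zeta)+\beta Q_i(z,\zeta)+F_{\mathcal B}(z,\zeta)\\
  &\phantom{:}=\tfrac12\|x_0-z\|^2-\tfrac12\|p_n-z\|^2
   -\tfrac12(a^2-\beta^2)\|g_i\|^2-\tfrac12b^2\|g_n\|^2\\
  &\qquad-(a+\beta)(\varphi_i-\zeta)-b(\varphi_n-\zeta),\\
  F_2&:=F_{\mathcal B}(p_i,\varphi_i)+F_{\mathcal B}(p_n,\varphi_n)+\beta Q_{ni}\\
  &\phantom{:}=\beta^2\|g_i\|^2-b^2\|g_n\|^2+(b-\beta)(\varphi_i-\varphi_n).
\end{align*}
The equation $\beta\sigma=ab$ implies
\[
  \beta<b,\qquad 2\beta^2=(a-\beta)(b-\beta),\qquad 2b^2=(\sigma+b)(b-\beta).
\]
With $\gamma=(a+\beta)/(b-\beta)$, the sum $F_1+\gamma F_2$ therefore equals the
right side of \eqref{eq:block}.  Its multipliers above the diagonal are those of
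$\mathcal A$, those of $\mathcal B$ scaled by $1+2\gamma$, and one row from $i$
into $\mathcal B$.  The extra row does not affect cuts inside $\mathcal A$, and
it adds at most one to the rank at the other cuts.
\end{proof}

\begin{theorem}[Rates attained at a given order]
\label{thm:upper}
For every $N\ge1$, some positive schedule has a certificate of order at most
$1+\log_2(N+1)$ and rate $O(N^{-\log_2(1+\sqrt2)})$.  For fixed $r\ge2$ and
$N\to\infty$, there are positive schedules with certificates of order at most
$r$ and rate at most $(1+o(1))/(2^{r+1}N)$.
\end{theorem}

\begin{proof}
Sizes add under joins.  Joining the empty block on the right increases the mass
and preserves any depth bound $d\ge1$, so blocks can be padded to any larger
size.  Starting from the empty block, $d$ self-joins give size $2^d$, mass
$(1+\sqrt2)^d$, and depth at most $d$.  The choice
$d=\lfloor\log_2(N+1)\rfloor$ proves the first claim.

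Now fix a block $\mathcal B$ of mass $b$ and depth at most $d-1$.  Start from
$\mathcal B$ and repeatedly join copies of $\mathcal B$ on the right.  The depth
stays at most $d$.  As the accumulated mass $a$ grows, $\beta=ab/\sigma$ tends to
$b$.  So the ratio of mass to size tends to twice that of $\mathcal B$.  By
induction on $d$ and padding, blocks of depth at most $d$ attain a ratio of at
least $2^d-o(1)$ as their size tends to infinity.  Take $d=r-1$.
\end{proof}

\section{The GSW pattern with nonconstant steps}
\label{sec:gsw}

In this section the steps are arbitrary real numbers.  A \emph{GSW certificate}
with rate $\varepsilon>0$ consists of nonnegative vectors $a,b,c,d$ for which the
multipliers \eqref{eq:pattern} satisfy, for all data,
\begin{equation}
  f_N+\sum_{i,j}\lambda_{ij}Q_{ij}
  =\varepsilon\|x_0\|^2
  -\varepsilon\Bigl\|x_0-\frac1{2\varepsilon}\sum_{j=0}^Nc_jg_j\Bigr\|^2 .
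  \label{eq:gsw}
\end{equation}
This is the identity in \cite[Conjecture~2]{gsw}.  We allow nonconstant steps and
zero entries.  For $0\le j\le N$ put
\[
  S_j=\sum_{l=j}^{N-1}h_l,\qquad q_j=\prod_{l=j}^{N-1}|\beta_l| .
\]

\subsection{The reduced system}

Given numbers $\pi_0,\ldots,\pi_N$, define
\[
  T_j=\sum_{l=j+1}^Nh_{l-1}\pi_l,\qquad K_0=0,\qquad
  K_j=\tfrac12(1-\beta_{j-1})(q_j^2-\pi_j^2)\quad(j\ge1).
\]
Up to scaling and an index shift, $\pi_j$, $T_j$, and $K_j$ are the prefixes,
tails, and cumulative margins that Zhang \cite{zhang} introduced for constant
steps.  The next lemma is proved in Appendix~\ref{app:coeff}.

\begin{lemma}[Reduced system]
\label{lem:reduced}
A GSW certificate with rate $\varepsilon$ exists if and only if there are numbers
\[
  \sqrt{2\varepsilon}=q_0=\pi_0\le\pi_1\le\cdots\le\pi_N=1
\]
that satisfy
\begin{equation}
  \pi_j(\pi_j+T_j)+K_j=1\qquad(0\le j\le N)
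  \label{eq:reduced}
\end{equation}
and make the following quantities nonnegative for $0\le j<N$:
\begin{equation}
\begin{aligned}
  c_j&=q_0(\pi_j+\beta_j\pi_{j+1}),\quad c_N=q_0, &\qquad
  d_j&=(\pi_{j+1}-\pi_j)/q_0,\\
  b_j&=\tfrac12\beta_j(q_{j+1}^2-\pi_{j+1}^2), &
  a_j&=d_jc_{j+1}+\tfrac12(q_{j+1}^2-\pi_{j+1}^2).
\end{aligned}
\label{eq:abcd}
\end{equation}
Every GSW certificate has this form, with $b_{N-1}=0$ and $d_{N-1}$ auxiliary.
Moreover, $q_0(\pi_j+T_j)=\sum_{l\ge j}c_l$.
\end{lemma}

Formula \eqref{eq:square} below extends the tail-square law of \cite{zhang} to
all schedules.

\begin{proposition}[Tail squares and an existence criterion]
\label{prop:criterion}
Every GSW certificate satisfies
\begin{equation}
  T_j^2=2S_j+q_j^2-1,\qquad 2\varepsilon=q_0^2=\frac1{2S_0+1}.
  \label{eq:square}
\end{equation}
Suppose that all steps exceed $1$.  Then a GSW certificate exists if and only if
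$q_0^2(2S_0+1)=1$ and the numbers
\[
  \pi_0=q_0,\qquad
  \pi_j=\frac{\sqrt{2S_{j-1}+q_{j-1}^2-1}-\sqrt{2S_j+q_j^2-1}}{h_{j-1}}
\]
satisfy $\pi_{j-1}\le\pi_j\le q_j$ for $1\le j\le N$.  The certificate is then
unique.
\end{proposition}

\begin{proof}
For $j\ge1$, equation \eqref{eq:reduced} is equivalent to
$2\pi_jT_j+h_{j-1}\pi_j^2=2+(\beta_{j-1}-1)q_j^2$.  Multiplication by $h_{j-1}$
gives
\[
  T_{j-1}^2-T_j^2=2h_{j-1}+q_{j-1}^2-q_j^2 .
\]
Summing from the end, where $T_N=0$ and $q_N=1$, proves the formula for $T_j^2$.
For $j=0$, equation \eqref{eq:reduced} says $T_0=q_0^{-1}-q_0$.  Squaring gives
$q_0^{-2}=2S_0+1$.

Suppose that all steps exceed $1$.  Then $T_j\ge0$, so \eqref{eq:square}
determines every $\pi_j$.  The stated inequalities express $d\ge0$ and $b\ge0$.
Conversely, assume the criterion.  Then $\pi_N=1$, since
$2h_{N-1}+\beta_{N-1}^2-1=h_{N-1}^2$.  Also $q_0<1$, so $T_0=q_0^{-1}-q_0$.  The
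calculation above can now be reversed to give \eqref{eq:reduced}, and all
quantities in \eqref{eq:abcd} are nonnegative.
\end{proof}

\subsection{The average step is at most four}

\begin{lemma}[Step budget]
\label{lem:budget}
If a real schedule has a GSW certificate, then $S_0\le4N$.
\end{lemma}

\begin{proof}
Put $y_j=q_j/\pi_j>0$ and $k_j=K_j/\pi_j^2$.  Then $y_0=y_N=1$ and $k_0=0$.  We
prove by induction on $j$ that
\begin{equation}
  k_{j+1}\le y_{j+1}+1,\qquad h_j+y_{j+1}-y_j\le4 .
  \label{eq:budget}
\end{equation}
Summing the second inequality proves the lemma.

Write $\beta=\beta_j$, $y=y_j$, $y'=y_{j+1}$, and $t=\pi_j/\pi_{j+1}\in(0,1]$.
The definitions and $b_j\ge0$ give
\[
  y\ge ty=|\beta|y',\qquad \beta(y'-1)\ge0,\qquad
  k_{j+1}=\tfrac12(1-\beta)(y'-1)(y'+1).
\]
Also $\beta\ne0$, because $q_0>0$.

If $\beta\ge1$, then $y'\ge1$ and $y-y'\ge\beta-1$.  If $\beta<0$, then $y'\le1$
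and $h_j<1$.  In both cases $k_{j+1}\le0$ and $h_j+y'-y\le2$.

Let $0<\beta<1$.  Put $U_j=\pi_j+T_j$, which is nonnegative by
Lemma~\ref{lem:reduced}.  From \eqref{eq:reduced},
\[
  K_{j+1}-K_j=\pi_jU_j-\pi_{j+1}U_{j+1}\le\pi_j(U_j-U_{j+1})
  =\pi_j(\pi_j+\beta\pi_{j+1}).
\]
Dividing by $\pi_{j+1}^2$ and using $k_j\le y+1$, we get
\[
  k_{j+1}\le t^2(y+1)+t(t+\beta)\le\beta(y'+1)+2 .
\]
If $(1-\beta)(y'-1)>2$, the left side would exceed $y'+1$, while the right side
would be smaller than $y'+1$.  Hence $(1-\beta)(y'-1)\le2$.  This gives
$k_{j+1}\le y'+1$ and
\[
  h_j+y'-y\le1+\beta+(1-\beta)y'=2+(1-\beta)(y'-1)\le4,
\]
which is \eqref{eq:budget}.
\end{proof}

\subsection{Schedules that attain the budget}

Define $\sigma_0=1$ and $\sigma_{j+1}=\sigma_j+1+\rho_j$, where
$\rho_j\in(0,1)$ solves $\rho_j\sigma_{j+1}=\sigma_j$.  The steps $1+\rho_j$ form
the schedule of Teboulle and Vaisbourd \cite{tv}.  The operation in the next
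lemma is an $f$-join in the sense of \cite{gsw-comp}, so the rate it produces is
known.  The new point is that it preserves the GSW pattern.

\begin{lemma}[Prepending a ramp]
\label{lem:ramp}
Let $h$ be empty, or let it have steps greater than $1$ and a GSW certificate.
Put $z=1+2\sum_jh_j$.  Fix $n\ge0$, put $\alpha=\sigma_n$, and let
$\beta\in(0,\alpha)$ solve $2\beta^2=z(\alpha-\beta)$.  Then
\[
  (1+\rho_0,\ldots,1+\rho_{n-1},\,1+\beta,\,h)
\]
has a GSW certificate.  The $n+1$ new steps sum to $\alpha+\beta$.
\end{lemma}

\begin{proof}
We check Proposition~\ref{prop:criterion} for the new schedule.  Put
$q=q_{n+1}=z^{-1/2}$.  The first $n$ steps sum to $\alpha-1$, and
$\rho_0\cdots\rho_{n-1}=1/\alpha$.  Hence
\[
  q_0=\frac{q\beta}{\alpha}<q,\qquad
  2S_0+1=z+2(\alpha+\beta)=\frac{z\alpha^2}{\beta^2}=q_0^{-2}.
\]
For $0\le j\le n$ we have $q_j=q_0\sigma_j$ and $2S_j-1=q_0^{-2}-2\sigma_j$.
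Since $\sigma_j\le q_0^{-2}$,
\[
  \sqrt{2S_j+q_j^2-1}=q_0^{-1}-q_0\sigma_j .
\]
So $\pi_j=q_0\le q_j$ for $j\le n$.  At $j=n$ the square root equals
$q^{-1}+q\beta$, and at $j=n+1$ it equals $q^{-1}-q$.  Thus
$\pi_{n+1}=q=q_{n+1}>\pi_n$.  The remaining inequalities are those for $h$.
\end{proof}

For a small illustration, start from the empty schedule and apply the lemma with
$n=0$ and then with $n=1$.  This gives
\[
  h=\bigl(\sqrt2,\,1+\sqrt2,\,\tfrac32\bigr),\qquad
  \pi=\bigl(1-\tfrac1{\sqrt2},\,1-\tfrac1{\sqrt2},\,\tfrac12,\,1\bigr),\qquad
  \varepsilon=\frac1{12+8\sqrt2}.
\]
This is the numerically optimal three-step schedule of \cite{dgvr}, and its
middle step exceeds $2$.

\begin{theorem}[Limit of the GSW pattern]
\label{thm:gsw}
Let $\varepsilon_N^{\rm GSW}$ be the infimum of the rates of GSW certificates
over all real schedules of length $N$.  Then
$\varepsilon_N^{\rm GSW}\ge1/(16N+2)$ for every $N\ge1$, and as $N\to\infty$,
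\[
  \frac1{\varepsilon_N^{\rm GSW}}=16N-O(\sqrt N\log N).
\]
\end{theorem}

\begin{proof}
By \eqref{eq:square}, the rate of a GSW certificate is $1/(4S_0+2)$.  The lower
bound is therefore Lemma~\ref{lem:budget}.

For the construction, note that
$1-\rho_j=(1+\rho_j)/\sigma_{j+1}\le2/(j+2)$.  Hence
\[
  2n+1-2\log(n+1)\le\sigma_n\le2n+1 .
\]
Put $\nu=\lfloor\sqrt N\rfloor$ and $\alpha=\sigma_{\nu-1}$.  Starting from the
empty schedule, apply Lemma~\ref{lem:ramp} $\nu$ times with $n=\nu-1$, and then
$N-\nu^2$ times with $n=0$.  In the first application, $\alpha-\beta\le\alpha$.
After $i$ applications, $1\le i<\nu$, we have $z>2i\alpha$.  So in the next one
$\alpha-\beta=2\beta^2/z\le\alpha/i$.  Consequently
\[
  S_0\ge2\alpha\nu-\alpha(2+\log\nu)=4N-O(\sqrt N\log N).\qedhere
\]
\end{proof}

\appendix

\section{Coefficient matching for nonconstant steps}
\label{app:coeff}

We prove Lemma~\ref{lem:reduced}.  The constant-step version of this comparison
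is \cite[Theorem~1]{gsw}.  Put $R=2\varepsilon$ and treat $x_0$, the $g_j$, and
the $\varphi_j$ as independent variables.  The terms of \eqref{eq:gsw} that
contain $x_0$ agree automatically.  The terms in $\varphi$ agree exactly when
\begin{equation}
  \lambda\bigl[[-1,j)\to[j,N]\bigr]-\lambda\bigl[[j,N]\to[-1,j)\bigr]=1
  \qquad(0\le j\le N).
  \label{eq:conserve}
\end{equation}
What remains is the identity, at $x_0=0$,
\begin{equation}
  \sum_{i,j}\lambda_{ij}\langle g_j,p_i-p_j\rangle
  =\tfrac12\|g_N\|^2+\frac1{2R}\Bigl\|\sum_jc_jg_j\Bigr\|^2 .
  \label{eq:gram}
\end{equation}

\paragraph{The terminal coefficient.}
Row $N$ of $\lambda$ is zero, so column $N$ sums to one by \eqref{eq:conserve}.
The coefficient of $\|g_N\|^2$ in \eqref{eq:gram} then gives $c_N=\sqrt R>0$.
Define
\[
  d_{N-1}=\frac{a_{N-1}}{c_N},\qquad e_i=a_i-d_ic_{i+1},\qquad
  P_j=1+\sum_{0\le i<j}d_i,\qquad \pi_j=\sqrt R\,P_j,
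\]
and put $e_{-1}=b_{-1}=b_{N-1}=0$.  Then $e_{N-1}=0$, and the $\pi_j$ are
nondecreasing from $\pi_0=\sqrt R$.  The sum of column $N$ is $c_NP_N$, so
$\pi_N=1$.  By \eqref{eq:prox} and $p_\star-p_0=g_0$, the left side of
\eqref{eq:gram} equals
\[
  \sum_{j=0}^Nc_j\Bigl\langle g_j,\;P_jg_j+\sum_{0\le l<j}(P_l+\beta_lP_{l+1})g_l
  \Bigr\rangle
  +\sum_{i=0}^{N-2}\langle e_ig_{i+1}-b_ig_i,\;\beta_ig_i+g_{i+1}\rangle .
\]

\paragraph{Off-diagonal coefficients.}
For $l<N$, the coefficient of $\langle g_l,g_N\rangle$ gives
$c_l=R(P_l+\beta_lP_{l+1})$.  With this choice, the first sum matches every
off-diagonal term on the right of \eqref{eq:gram}.  The second sum must then have
no off-diagonal terms, which means $b_i=\beta_ie_i$.

\paragraph{Diagonal coefficients.}
For $j<N$, the coefficient of $\|g_j\|^2$ gives
$c_jP_j+e_{j-1}-\beta_j^2e_j=c_j^2/(2R)$.  After substitution of $c_j$, this
becomes
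\[
  \pi_j^2+2e_{j-1}=\beta_j^2(\pi_{j+1}^2+2e_j).
\]
Since $\pi_N^2+2e_{N-1}=1$, these equations are equivalent to
$\pi_j^2+2e_{j-1}=q_j^2$ for all $j$.  The case $j=0$ says $\pi_0=q_0$, and the
other cases complete \eqref{eq:abcd}.

\paragraph{Function-value coefficients.}
Summing the formulas for $c_l$ gives $\sum_{l\ge j}c_l=\sqrt R\,(\pi_j+T_j)$.
The left side of \eqref{eq:conserve} is therefore
\[
  P_j\sum_{l\ge j}c_l+e_{j-1}-b_{j-1}=\pi_j(\pi_j+T_j)+K_j .
\]
So \eqref{eq:conserve} is \eqref{eq:reduced}.  All coefficients have now been
compared.  Conversely, if the $\pi_j$ satisfy the conditions of the lemma, the
same calculations show that the vectors \eqref{eq:abcd} satisfy
\eqref{eq:conserve} and \eqref{eq:gram}, and hence \eqref{eq:gsw}.\qed

\begin{thebibliography}{99}
\small

\bibitem{ap}
J.~M. Altschuler and P.~A. Parrilo.
Acceleration by stepsize hedging: Silver stepsize schedule for smooth convex
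optimization. \emph{Mathematical Programming}, 2025.

\bibitem{simple}
D.~Berg Thomsen, M.~Upadhyaya, B.~Goujaud, A.~Dieuleveut, and A.~Taylor.
Finding simple proofs for first-order optimization. arXiv:2607.08753, 2026.

\bibitem{dgvr}
S.~Das Gupta, B.~P.~G. Van Parys, and E.~K. Ryu.
Branch-and-bound performance estimation programming: a unified methodology for
constructing optimal optimization methods. \emph{Mathematical Programming}, 2024.

\bibitem{dt}
Y.~Drori and M.~Teboulle.
Performance of first-order methods for smooth convex minimization: a novel
approach. \emph{Mathematical Programming}, 145:451--482, 2014.

\bibitem{gsw}
B.~Grimmer, K.~Shu, and A.~L. Wang.
A strengthened conjecture on the minimax optimal constant stepsize for gradient
descent. arXiv:2407.11739, 2024.

\bibitem{gsw-comp}
B.~Grimmer, K.~Shu, and A.~L. Wang.
Composing optimized stepsize schedules for gradient descent.
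\emph{Mathematics of Operations Research}, 2025. arXiv:2410.16249.

\bibitem{jeong-hong}
Y.~Jeong and Y.~Hong.
Silver rate is sharp for gradient descent. arXiv:2611.30100, 2026.

\bibitem{kim-fessler}
D.~Kim and J.~A. Fessler.
Optimized first-order methods for smooth convex minimization.
\emph{Mathematical Programming}, 159:81--107, 2016.

\bibitem{kim}
J.~Kim.
A proof of the exact convergence rate of gradient descent.
arXiv:2412.04427, 2024.

\bibitem{ma-chen}
J.~Ma and Y.~Chen.
A lower bound for stepsize-based acceleration of gradient descent.
arXiv:2608.10418, 2026.

\bibitem{taylor-bach}
A.~Taylor and F.~Bach.
Stochastic first-order methods: non-asymptotic and computer-aided analyses via
potential functions. arXiv:1902.00947, 2019.

\bibitem{thg}
A.~B. Taylor, J.~M. Hendrickx, and F.~Glineur.
Smooth strongly convex interpolation and exact worst-case performance of
first-order methods. \emph{Mathematical Programming}, 161:307--345, 2017.

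\bibitem{tv}
M.~Teboulle and Y.~Vaisbourd.
An elementary approach to tight worst case complexity analysis of gradient based
methods. \emph{Mathematical Programming}, 201:63--96, 2023.

\bibitem{ye-liu}
Y.~Ye and K.~Liu.
Silver rate is (almost) optimal for gradient descent. arXiv:2609.09152, 2026.

\bibitem{zhang}
L.~Zhang.
The Grimmer--Shu--Wang certificate and the Drori--Teboulle minimax
constant-stepsize bound for $N\ge3$. arXiv:2605.11421, 2026.

\bibitem{zhang-jiang}
Z.~Zhang and R.~Jiang.
Accelerated gradient descent by concatenation of stepsize schedules.
arXiv:2410.12395, 2024.

\bibitem{zhao}
J.~Zhao.
Constant steps are s-composable: An exact interpolation certificate for gradient
descent. arXiv:2609.11784, 2026.

\end{thebibliography}

\end{document}
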